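# The Frobenius Norm Cost of Binary-Tree Compositional Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-constrained neural networks avoid the curse of dimensionality on sparse compositional targets, but the norm they need is not well understood. For a binary tree with $d$ inputs, the bound of Huang, Fiorito, Rosasco and Poggio uses a product of Frobenius norms of size $d^{O(\log d)}$, although polynomially many parameters suffice. We lower this to $d^{O(\log d/\log\log d)}$ and identify the exact obstruction to going further. For smooth nodes and accuracy $d^{-\log d}$, a norm of $d^{o(\log d/\log\log d)}$ suffices **if and only if** every function in $\mathsf{NC}^1$ has polynomial-size threshold circuits of depth $o(\log n/\log\log n)$. Such circuits would beat the classical depth reduction for Boolean formulas. Under an average-case hardness hypothesis, the matching lower bound already holds at constant accuracy. Width and depth are unrestricted throughout. The main tool is an unconditional speed-up theorem, which turns an accurate network of norm $K$ into threshold circuits of depth $O(\sqrt{\log K})$.

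## 1 Introduction

Compositional structure is a standard explanation of why deep networks succeed in high dimension. Its basic model is a binary tree, in which a function of $d$ variables is assembled from $d-1$ bivariate functions. A network that follows the tree approximates such a target with polynomially many parameters [19].

Parameter counts say little about overparameterized models. Huang, Fiorito, Rosasco and Poggio [9] therefore measure a network by the product $K$ of the Frobenius norms of its layers. For trees with nodes of Hölder smoothness $\alpha\ge1$, they obtain
$$\|f-\phi\|_\infty\le \operatorname{poly}(d)\,K^{-\alpha/(C\log d)}\tag{1}$$
and leave lower bounds open. The bound (1) becomes useful only at $K=d^{\Theta(\log d)}$. The reason is that the construction runs polynomially many subnetworks side by side and pays for them again in each of $\Theta(\log d)$ layers.

This raises two questions. Can a network that does not follow the tree do better? And can the norm be made polynomial in $d$? Write $\Lambda_d=\log d/\log\log d$. Our contributions are the following.

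- We prove that norm $d^{O(\Lambda_d)}$ suffices at every inverse-polynomial accuracy, and at much higher accuracy when the nodes are smooth (Theorem 1).
- We show that an accurate network of small norm yields shallow threshold circuits, however deep the network is (Theorem 2).
- We give an explicit tree with multilinear nodes that needs norm $d^{\Omega(\Lambda_d)}$ under circuit-depth hypotheses (Theorem 3).
- We show that, at high accuracy, the lower bound is equivalent to the hypothesis used to prove it (Theorem 4).

Theorem 3 is conditional. The other three theorems are unconditional.

Section 2 reviews related work. Section 3 gives the upper bounds and Section 4 the lower bounds, followed by a discussion. Section 5 concludes, and the appendices contain the proofs.

## 2 Related work

**Compositional approximation.** Rates in terms of parameter counts appear in [19, 20]. Jiao, Wang and Yang [11] study Hölder functions under a product of row-sum norms. The closest work is [9], whose networks, norm and tree model we adopt.

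**Depth and weight norms.** Parkinson et al. [18] separate one hidden layer from two in norm. Maiale [15] separates their approximation rates in fixed dimension. The function spaces induced by deep weight norms are studied in [16, 17]. Golowich, Rakhlin and Shamir [5] show that a very deep network of bounded norm is either negligible or has a layer of nearly rank one. Jacot [10] bounds a Schatten quasi-norm of the Jacobian by the weight norm. We apply that inequality to the first layers of a network.

**Networks and circuits.** Vardi and Shamir [24] and Vardi et al. [23] relate ReLU networks to threshold circuits of comparable depth. They deduce that certain size and depth separations would imply new circuit lower bounds. Our upper bound uses a simulation of this kind. Our lower bound needs a different argument, because the depth of the network is unrestricted.

## 3 Approximation analysis of binary trees

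### 3.1 Networks, trees and circuits

Logarithms are in base two, $\sigma(t)=\max\{t,0\}$, and $\|\cdot\|$ is the Euclidean norm. As in [9], a network and its norm are
$$\phi(x)=A_D\sigma\big(A_{D-1}\cdots\sigma(A_0x+b_0)\cdots+b_{D-1}\big),\qquad 
\kappa=\|A_D\|_F\prod_{\ell<D}\sqrt{\|A_\ell\|_F^2+\|b_\ell\|^2+1}.$$
Let $\mathcal K(f,\varepsilon)$ be the infimum of $\kappa$ over networks of all widths and depths with $|\phi-f|\le\varepsilon$ on $[-1,1]^d$.

Let $d=2^L$ with $L\ge2$. A *tree function* is computed by the complete binary tree with leaves $x_1,\dots,x_d$. Each internal node $v$ applies a map $g_v:[-1,1]^2\to[-1,1]$ to its two inputs $\mathrm{pa}(v)$.

**Assumption 1.** For fixed $R\ge1$ and $\alpha=r+\beta\ge1$, with $r\in\mathbb N_0$ and $\beta\in(0,1]$, every node satisfies
$$\sum_{|\gamma|\le r}\|\partial^\gamma g_v\|_\infty+\max_{|\gamma|=r}\sup_{x\ne y}\frac{|\partial^\gamma g_v(x)-\partial^\gamma g_v(y)|}{\|x-y\|_\infty^\beta}\le R.$$

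The results of [9] are stated for $R=1$, with the remark that they extend to any radius. Every multilinear map $[-1,1]^2\to[-1,1]$ satisfies Assumption 1 with $R=5$, for every $\alpha$. We write $\mathcal K_d(\varepsilon)$ for the supremum of $\mathcal K(f,\varepsilon)$ over tree functions that satisfy Assumption 1.

A *threshold circuit* has gates $\mathbf 1[w_0+\sum_jw_jy_j\ge0]$ with integer weights. Its size is the number of gates plus the sum of all absolute weights. The class $\mathsf{NC}^1$ consists of the Boolean functions of $n$ bits with fan-in-two circuits of depth $O(\log n)$. The class $\mathsf{TC}^0$ consists of those with threshold circuits of polynomial size and constant depth. All circuits are non-uniform.

Let $\mathrm{NAND}_h$ be the complete tree of NAND gates of height $h$. This tree is universal. Any function with a fan-in-two circuit of depth at most $h/C$, for an absolute constant $C$, arises from it by placing literals and constants at the leaves.

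### 3.2 Improved norm bounds

The following theorem is proved in Appendix B.

**Theorem 1 (Upper bounds).** Under Assumption 1:

(a) For each fixed $a>0$, $\ \mathcal K_d(d^{-a})\le d^{O(\Lambda_d)}$.

(b) If $\alpha>7/2$, then $\mathcal K_d(\varepsilon)\le d^{O(\Lambda_d+\log\log(1/\varepsilon))}$ for all $0<\varepsilon\le1/4$.

(c) If all nodes of $f$ are multilinear, then $\sup_{\varepsilon>0}\mathcal K(f,\varepsilon)\le d^{O(\Lambda_d)}$.

Moreover, suppose that $\mathrm{NAND}_h$ has threshold circuits of size $2^{O(h)}$ and depth $T(h)\ge1$. Then $\Lambda_d$ can be replaced in (a) and (b) by $T(C\log d)$, for an integer constant $C$.

**Network construction.** Merging $\log\log d$ levels into one node saves depth, but a general Hölder function of $\log d$ variables is too expensive to approximate. We first show that the digits of all node values have Boolean circuits of logarithmic depth, and we merge levels in those circuits. For (b), Newton's method then refines all node values at once.

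**Comparison with prior work.** Part (a) saves a factor $\log\log d$ in the exponent of the norm required by (1). The last statement also shows that $\mathsf{TC}^0=\mathsf{NC}^1$ implies $\mathcal K_d(d^{-a})\le d^{O(1)}$. An unconditional superpolynomial lower bound at this accuracy would therefore separate these two classes.

## 4 Lower bound analysis for binary trees

We encode input bits by $\pm1$ and output bits by $0,1$. The next theorem concerns an arbitrary Boolean function and is proved in Appendix C.1.

**Theorem 2 (Speed-up).** Let $F:\{\pm1\}^n\to\{0,1\}$, and let $K\ge1$, $m\ge256$ and $k\ge2$ be integers. Suppose that a network with $\kappa\le K$, of any width and depth, satisfies
$$\Big|\phi(s_1,\dots,s_m,z)-\sum_{i=1}^m z_iF(s_i)\Big|\le\frac{2^{-22}}{m^2K}\qquad\text{for all }s_i\in\{\pm1\}^n,\ z\in[0,1]^m.$$
Then $F$ has a threshold circuit of size $(nK)^{O(1)}m^{O(k)}$ and depth
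$$O\Big(1+\frac{\log K}{\log m}+\frac{\log m}{\log k}\Big).$$
The implied constants are absolute.

The choice $k=2$ and $\log m\asymp\sqrt{\log K}$ gives depth $O(\sqrt{\log K})$.

**Mechanism.** The gradient of the target in $z$ is the list of answers $(F(s_1),\dots,F(s_m))$. After $t$ layers, only about $K^{2/t}$ directions in $z$ can still affect the output. The list of answers must lie close to the span of these directions, which the first $t$ layers already determine. If $m\gg K^{2/t}$, most answers can therefore be recovered from the others by linear algebra. The remaining layers never need to be evaluated.

**The hard function.** Let $P_h$ be the tree of height $h$ whose nodes all equal $(1-a-b-ab)/2$, the multilinear NAND gate. For $d=2^{2h+1}$, define
$$f_d(s,z)=2^{-h}\sum_{i=1}^{2^h}z_i\,\frac{1+P_h(s_i)}2,\qquad s_i\in[-1,1]^{2^h}.\tag{2}$$
This is a tree function with multilinear nodes. A subtree of projections carries $z_i$ up $h$ levels and ignores its other leaves. One node forms the $i$th summand, and $h$ levels of averages complete the tree.

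The lower bounds use one of two hypotheses.

**Hypothesis W (Worst case).** Some function in $\mathsf{NC}^1$ has no polynomial-size threshold circuits of depth $o(\log n/\log\log n)$.

By universality, W says exactly that $\mathrm{NAND}_h$ has no threshold circuits of size $2^{O(h)}$ and depth $o(h/\log h)$.

**Hypothesis A (Average case).** There are $\delta>0$ and $(F_n)\in\mathsf{NC}^1$ with the following property for infinitely many $n$. Every threshold circuit of size at most $n^{\log n}$ and depth at most $\delta\log n/\log\log n$ agrees with $F_n$ on at most a fraction $\frac12+2^{-n^\delta}$ of the inputs.

Depth $O(\log n/\log\log n)$ is always achievable [3], so W asserts that this classical reduction is optimal. To our knowledge, no better one is known. Hypothesis A implies W, and W implies $\mathsf{TC}^0\ne\mathsf{NC}^1$. For circuits of AND, OR and NOT gates, the analogues of both hypotheses are theorems, witnessed by parity [6, 21].

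**Theorem 3 (Lower bounds).** Under either hypothesis, there is $c>0$ such that the corresponding statement below holds for infinitely many $d$, for all $1\le K\le d^{c\Lambda_d}$ and all networks with $\kappa\le K$.

(a) Under Hypothesis W, $\ \|\phi-f_d\|_\infty>d^{-3}K^{-1}$.

(b) Under Hypothesis A, $\ \|\phi-f_d\|_\infty>1/4$.

By Theorem 1(c), the error for this same function can be made arbitrarily small once $K\ge d^{C\Lambda_d}$. For the whole class, we obtain an equivalence.

**Theorem 4 (Exact obstruction).** Let $\alpha>7/2$ and $R\ge5$. Then $\mathcal K_d(d^{-\log d})\le d^{O(\Lambda_d)}$, and the following are equivalent:

(i) $\mathcal K_d(d^{-\log d})\le d^{o(\Lambda_d)}$.

(ii) Every function in $\mathsf{NC}^1$ has polynomial-size threshold circuits of depth $o(\log n/\log\log n)$.

Theorems 3 and 4 are proved in Appendix C.2.

**Remark 1 (Explicit consequences).**

**(Rate exponent)** Under A, any bound of the form $\operatorname{poly}(d)K^{-r(d)}$ for trees with $R\ge5$ has $r(d)=O(\log\log d/\log d)$ for infinitely many $d$. Thus the exponent in (1) can gain at most a factor $O(\log\log d)$.

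**(Prefactor)** Under W, any bound $C(d)K^{-r}$ for the same class, with fixed $r>1$, has $C(d)\ge d^{\Omega(\Lambda_d)}$ for infinitely many $d$.

**(Unit Lipschitz ball)** In (2), replace the NAND nodes by $-\min\{a,b\}$ and the product nodes by $\sigma(\min\{a,z\})$. The values at Boolean $s$ and $z\in[0,1]^{2^h}$ do not change, and Theorem 3(b) uses only these values. All nodes are now positively homogeneous. Halving each of them gives $\alpha=R=1$ and divides the function by $d$. So under A, even this class needs norm $d^{\Omega(\Lambda_d)}$ at accuracy $1/(4d)$ for infinitely many $d$, which matches Theorem 1(a).

### 4.1 Discussion

**The choice of norm.** Under the row-sum norm of [11], parallel blocks cost only as much as the largest one. Each multilinear node has bounded cost at every accuracy by Lemma 4, so $f_d$ has row-sum cost $2^{O(L)}=\operatorname{poly}(d)$. The quasi-polynomial cost is therefore caused by the passage to Frobenius norms.

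**Statistical guarantees.** The estimation bound in [9] needs a sample size of order at least $K^2$. Under A, a norm large enough to approximate $f_d$ uniformly within $1/4$ makes that bound vacuous at every polynomial sample size, for infinitely many $d$.

**Limitations.** The reduction from W needs an error below $1/K$, so that the gradient of the network is informative. We do not know whether W alone gives the lower bound at constant accuracy.

## 5 Conclusion

Binary-tree compositional functions can be approximated with Frobenius norm $d^{O(\log d/\log\log d)}$. For smooth nodes at high accuracy, any further gain in the order of the exponent is equivalent to a better depth reduction for Boolean formulas. Unless such a reduction exists, no choice of width or depth brings the norm down to a polynomial.

## Appendix A. Basic properties of networks of bounded norm

A *normalized network of gain $K$* is a function
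$$\phi(x)=K\,W_D\sigma(W_{D-1}\cdots\sigma(W_0\tilde x)),\qquad \tilde x=(x,1),\quad\|W_\ell\|_F\le1.$$
Every network with $\kappa\le K$ has this form: absorb the biases into a constant coordinate and rescale the layers. Let $H_t(x)$ be the output of the $t$th hidden layer. Every layer is 1-Lipschitz, so
$$|\phi(x)-\phi(x')|\le K\|H_t(x)-H_t(x')\|.\tag{3}$$

When the target is nonnegative, replacing $\phi$ by $\sigma(\phi)$ does not increase the error. We can then append $1\times1$ identity layers at no cost. For such targets we may assume $D\ge t$, for any given $t$.

The first lemma uses Maurey's sampling argument. See [2] for its use in deep networks.

**Lemma 1 (Small first layers).** Let $\phi$ be normalized with gain $K\ge1$, let $t\le D$, and let $0<\eta<1$. Some normalized network of gain $K$ is within $\eta$ of $\phi$ on $[-1,1]^d$ and has the following properties. Its first $t$ hidden layers have width $N$, the entries of $W_0,\dots,W_{t-1}$ lie in $2^{-b}\mathbb Z$, and $N,2^b\le(2dtK/\eta)^{O(1)}$.

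*Proof.* Treat the hidden layers $\ell=1,\dots,t$ in turn. Let $a_j$ be the rows of $W_{\ell-1}$ and $c_j$ the columns of $W_\ell$. Then $\rho=\sum_j\|a_j\|\|c_j\|\le1$. If $\rho=0$, the current network vanishes and we take all weights zero.

Otherwise, draw $N$ independent indices with probabilities $\|a_j\|\|c_j\|/\rho$. For each drawn index $j$, create a neuron with incoming row $a_j/(\sqrt N\|a_j\|)$ and outgoing column $\rho c_j/(\sqrt N\|c_j\|)$. Both new matrices have Frobenius norm at most one.

At a fixed input, the next preactivation vector is an average of $N$ independent vectors of norm at most $B=\sqrt{d+1}$. Its mean is the old preactivation. Its expected deviation is at most $B/\sqrt N$. By the bounded differences inequality, the deviation exceeds $B(1+u)/\sqrt N$ with probability at most $e^{-u^2/2}$.

Put $\zeta=\eta/(6tK)$ and take a union bound over a $\zeta$-net of the cube with at most $(3\sqrt d/\zeta)^d$ points. The old and new preactivations are 1-Lipschitz in $x$. Thus some $N\le(d/\zeta)^{O(1)}$ gives a uniform deviation of at most $3\zeta$. The $t$ replacements change the output by at most $\eta/2$.

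Finally, round the entries of $W_0,\dots,W_{t-1}$ toward zero. No norm increases, and the output changes by at most $KtB(N+d+1)2^{-b}$. Choose $b$ to make this at most $\eta/2$. ∎

ReLU networks are differences of convex functions [26]. We need constants that do not depend on depth.

**Lemma 2 (Convex decomposition).** A normalized network of gain $K$ equals $p-q$, where $p$ and $q$ are convex and $K$-Lipschitz.

*Proof.* We show by induction that the neurons of each hidden layer have the form $p_j-q_j$, where $p_j,q_j$ are convex and $\lambda_j$-Lipschitz and $\sum_j\lambda_j^2\le1$. In the first layer, take $q_j=0$ and let $\lambda_j$ be the norm of the $j$th row.

Let $w=w^+-w^-$ be a row of the next matrix, split into positive and negative parts. Its preactivation is $P-Q$, where
$$P=\sum_j(w_j^+p_j+w_j^-q_j),\qquad Q=\sum_j(w_j^+q_j+w_j^-p_j).$$
Both functions are convex, with Lipschitz constant at most $\sum_j|w_j|\lambda_j\le\|w\|$. The identity $\sigma(P-Q)=\max\{P,Q\}-Q$ completes the induction. Apply the same splitting to the output row. ∎

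We say that $g$ has *variation at most $S$* on a compact set if it is a uniform limit there of finite sums $\sum_jc_j\sigma(a_j\cdot y+b_j)$ with $\sum_j|c_j|\,\|(a_j,b_j)\|\le S$. A map is *$S$-shallow* if it has at most $S$ output coordinates, each of variation at most $S$.

**Lemma 3 (Composition).** Let the scalar function $f$ be a composition of $T$ maps, each $S$-shallow on the set of inputs it receives. Then $\mathcal K(f,\varepsilon)\le(2S^2)^T$ for every $\varepsilon>0$.

*Proof.* Balance the incoming and outgoing weights of each neuron. Each map is then a uniform limit of maps $y\mapsto C\sigma(Ay+b)$ with $\|C\|_F,\|(A,b)\|_F\le S$. These approximants are globally $S^2$-Lipschitz, so their compositions converge uniformly to $f$.

Each of the $T-1$ interfaces contributes at most $(S^4+S^2+1)^{1/2}\le2S^2$ to $\kappa$. The first and last matrices together contribute at most $S\sqrt{S^2+1}\le2S^2$. ∎

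**Lemma 4 (Shallow building blocks).**

(a) A function on $[-1,1]^2$ with Hölder norm at most $R$, of a fixed order greater than $5/2$, has variation $O(R)$.

(b) For $B\ge1$, the product $y_1\cdots y_k$ has variation $O(k^2(eB)^k)$ on $[-B,B]^k$.

*Proof.* By [25, Theorem 2.1], Hölder balls of order greater than $(p+3)/2$ have bounded variation, in the above sense, on the unit ball of $\mathbb R^p$. Part (a) is the case $p=2$, after extension and dilation.

For (b), rescale to $B=1$. For a uniform $\xi\in\{\pm1\}^k$,
$$y_1\cdots y_k=\frac{k^k}{k!}\,\mathbb E\big[\xi_1\cdots\xi_k\,(\xi\cdot y/k)^k\big].$$
Taylor's formula $g(t)=g(-1)+g'(-1)\sigma(t+1)+\int_{-1}^1g''(s)\sigma(t-s)\,ds$ shows that $t^k$ has variation $O(k^2)$ on $[-1,1]$. Since $k^k/k!\le e^k$, the claim follows. ∎

## Appendix B. Proof of the upper bounds

Cut $\mathrm{NAND}_h$ into subtrees of height at most $\lfloor\log h\rfloor$. Each subtree has at most $h$ inputs, and hence a disjunctive normal form of size $2^{O(h)}$. This gives the classical bound $T(h)=O(h/\log h)$. It therefore suffices to prove Theorem 1(a) and (b) for a general $T$.

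Let $u_v(x)$ be the exact value of node $v$. By Assumption 1, each $g_v$ is $R$-Lipschitz in the maximum norm.

**Step 1: Computing digits in logarithmic depth.** We use redundant digits, as in on-line arithmetic [22]. Fix an integer $\nu$ with $2^\nu\ge2R$. Let $[\,\cdot\,]_j$ denote rounding to $2^{-j}\mathbb Z$, with a fixed rule for ties. For $j\ge0$, define
$$q_{v,j}=[x_v]_j\ \text{ at leaves},\qquad q_{v,j}=\big[g_v(q_{\mathrm{pa}(v),\,j+\nu})\big]_j\ \text{ at internal nodes}.$$
These numbers lie in $[-1,1]$. By induction on the level,
$$|q_{v,j}-u_v|\le2^{-j-1}+R\,2^{-j-\nu}\le2^{-j}.$$
Hence the digits $e_{v,0}=q_{v,0}$ and $e_{v,j}=2^j(q_{v,j}-q_{v,j-1})$ belong to $\{-3,\dots,3\}$. Encode each digit by seven indicator bits.

Let $c_0$ be the depth of a fan-in-two circuit that selects one of 49 bits according to a pair of digits. We claim that, for $v$ at level $\ell$, the digit $e_{v,j}$ can be computed from the leaf digits in depth $c_0(j+(\nu+1)\ell)$.

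The claim is clear at the leaves. At an internal node, $e_{v,j}$ is a function of the digit pairs $0,\dots,j+\nu$ of the two inputs. Start with the full table of this function, written as constants. Select the subtable indicated by pair $0$, then the one indicated by pair $1$, and so on. Pair $i$ is available at depth $c_0(i+(\nu+1)(\ell-1))$. By induction on $i$, the corresponding selection is complete $c_0$ layers later. The case $i=j+\nu$ proves the claim.

Fix a precision $j$ and put $j^*=j+\nu L$. All digits of order at most $j$ depend only on leaf digits of order at most $j^*$, through circuits of depth $O(j^*)$. We will take $j=O(L)$. By universality, these digits then have threshold circuits of total size $d^{O(1)}$ and depth $T(CL)$.

**Step 2: Passing to real inputs.** The leaf bits are step functions with jumps in $2^{-j^*-1}\mathbb Z$. Put $Q=d\,2^j$ and $\tau=2^{-j^*-1}/Q$. For $k=1,\dots,Q$, run a copy of the circuit on the shifted input with coordinates $\min\{1,x_i+k\tau\}$. The shift changes each node value by at most $R^L2^{-j^*-1}\le2^{-j}$.

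In copy $k$, replace each leaf bit by a continuous piecewise linear function of $x_i$. Choose it to agree with the bit at distance at least $\tau/3$ from $2^{-j^*-1}\mathbb Z-k\tau$, interpolating linearly in between. Each coordinate is exceptional for at most one $k$. So for every $x$, at most $d$ copies receive incorrect bits.

Implement a gate $\mathbf 1[w\ge0]$ as $\sigma(w+1)-\sigma(w)$, which is exact for integer $w$. In each copy, recover $q_{v,j}$ as a linear combination of the indicator bits and clip it to $[-1,1]$. Average over the copies. The result $w_v\in[-1,1]$ satisfies
$$|w_v-u_v|\le2^{-j}+2^{-j}+2d/Q=2^{2-j}\qquad\text{for all }v\text{ and }x.\tag{4}$$
This computation is a composition of $T(CL)+2$ maps that are $d^{O(1)}$-shallow. Earlier values, including $x$, are carried along by $y=\sigma(y)-\sigma(-y)$. Taking $j=\lceil aL\rceil+2$ and applying Lemma 3 proves (a).

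**Step 3: Newton refinement.** Newton's method has been used to evaluate sequential models in parallel [13]. We apply it to the tree. Suppose that $w$ has entries in $[-1,1]$ and is exact at the leaves. Define
$$r_v=g_v(w_{\mathrm{pa}(v)})-w_v,\qquad \gamma_{v'v}=\partial_{v'}g_v(w_{\mathrm{pa}(v)}),\qquad \Delta_v=r_v+\sum_{v'\in\mathrm{pa}(v)}\gamma_{v'v}\Delta_{v'},$$
with $\Delta=0$ at the leaves. Let $w'$ be $w+\Delta$ clipped to $[-1,1]$.

Each $\Delta_v$ expands into at most $d$ products. Each product has at most $L$ factors, all bounded by $\max\{2,R\}$. Since $\alpha>7/2$, Lemma 4(a) applies to $g_v$ and to its first derivatives. Together with Lemma 4(b), this shows that the three maps
$$w\mapsto(w,r,\gamma)\mapsto w+\Delta\mapsto w'$$
are $d^{O(1)}$-shallow.

Put $E=u-w$. Taylor's theorem gives
$$|E_v-\Delta_v|\le R\max_{v'\in\mathrm{pa}(v)}|E_{v'}-\Delta_{v'}|+R\|E\|_\infty^2.$$
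With $A=LR^L$, it follows that $A\|u-w'\|_\infty\le(A\|u-w\|_\infty)^2$.

Start from (4), with $j=O(L)$ chosen so that $2^{2-j}\le1/(2A)$. After $\lceil\log\log(1/\varepsilon)\rceil$ steps, the error is at most $\varepsilon/2$. Lemma 3 proves (b).

**Step 4: Multilinear nodes.** Cut the tree into $O(L/\log L)$ slabs of height at most $\lfloor\log L\rfloor$. Each subtree in a slab computes a multilinear polynomial in at most $L$ variables, bounded by one on the cube. This polynomial has at most $d$ coefficients. They are its Fourier coefficients on the Boolean cube, so each has absolute value at most one. By Lemma 4(b), every slab is $d^{O(1)}$-shallow, and Lemma 3 proves (c). ∎

## Appendix C. Proof of the lower bounds

We use three standard facts.

**(F1)** Sums and products of any number of integers, and comparisons, have constant-depth threshold circuits of size polynomial in the total bit length [3, 7].

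**(F2)** An $m\times m$ determinant is an entry of a product of $O(m)$ matrices of dimension $m^{O(1)}$. Their entries are $0$, $\pm1$, or entries of the given matrix up to sign [14].

**(F3)** If $\|B_1\|_F,\dots,\|B_t\|_F\le1$, the singular values $\varsigma_j$ of $B_1\cdots B_t$ satisfy $\sum_j\varsigma_j^{2/t}\le1$. This follows from Horn's product inequalities [8, Section 3.3] and Hölder's inequality; compare [10].

### C.1 Proof of Theorem 2

Put $\varepsilon_0=2^{-22}/(m^2K)$ and $t=\lceil4\log(8K)/\log m\rceil$, so that $(8K)^{2/t}\le\sqrt m$. The target is nonnegative, so we may assume $D\ge t$. Apply Lemma 1 with $\eta=\varepsilon_0$. The error is now at most $2\varepsilon_0$, and $N,2^b\le(nmK)^{O(1)}$.

Choose a power of two $\tau$ with $2^{-12}\le mK\tau\le2^{-11}$. Let $G$ be the least power of two that is at least $\max\{1/\tau,\,32Nt\,2^{Nt}\}$. Draw $z$ uniformly from
$$\big(G^{-1}\mathbb Z\cap[\tfrac14,\tfrac34)\big)^m.$$
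In Steps 1–3, fix $s=(s_1,\dots,s_m)$, put $v=(F(s_1),\dots,F(s_m))$, and regard all functions as functions of $z$.

**Step 1: The derivatives of the network reveal $v$.** Write $\phi=p-q$ by Lemma 2. Define
$$\delta_ip(z)=\frac{p(z+\tau e_i)-p(z)}\tau,\qquad \omega_i(p)=\delta_ip(z)-\delta_ip(z-\tau e_i)\ge0.$$
Sum $\omega_i(p)$ over the $G/2$ values of $z_i$. In each of the $\tau G$ residue classes modulo $\tau$, the sum telescopes to at most $2K$. Hence $\mathbb E\,\omega_i(p)\le4K\tau$, and the same holds for $q$.

By convexity, every subgradient $g$ of $p$ at $z$ satisfies $\delta_ip(z-\tau e_i)\le g_i\le\delta_ip(z)$. The approximation bound gives $|\delta_ip(z)-\delta_iq(z)-v_i|\le4\varepsilon_0/\tau$. So for all subgradients $g$ of $p$ and $g'$ of $q$ at $z$,
$$\|g-g'-v\|\le Z:=\sum_{i=1}^m\big(\omega_i(p)+\omega_i(q)\big)+\frac{4m\varepsilon_0}\tau.$$
We have $\mathbb EZ\le8mK\tau+4m\varepsilon_0/\tau\le2^{-7}$. By Markov's inequality, $Z\le1/8$ with probability at least $15/16$.

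Every one-sided directional derivative $\phi'(z;c)$ equals $(g-g')\cdot c$ for some pair of subgradients. On the event $Z\le1/8$, therefore,
$$|\phi'(z;c)-v\cdot c|\le\|c\|/8\qquad\text{for all }c\in\mathbb R^m.\tag{5}$$

**Step 2: The first $t$ layers confine $v$ to an ellipsoid.** Let $\Sigma_\ell$ be the diagonal $0$–$1$ matrix marking the positive preactivations of hidden layer $\ell$ at $(s,z)$. Let $W_0^z$ consist of the columns of $W_0$ that act on $z$. Define
$$J=\Sigma_tW_{t-1}\cdots\Sigma_1W_0^z,\qquad M=I+64K^2J^\top J,\qquad\|w\|_*=(w^\top M^{-1}w)^{1/2}.$$

There are $2^{Nt}$ activation patterns for the first $t$ layers. Fixing a pattern turns the $Nt$ preactivations into affine functions of $z$. Each of these functions that is not identically zero vanishes at the random point with probability at most $2/G$. With probability at least $15/16$, none of them vanishes.

On that event, induction on the layers shows that each actual preactivation either has constant strict sign near $z$ or is identically zero near $z$. Thus $H_t$ is affine near $z$, with Jacobian $J$. By (3), $|\phi'(z;c)|\le K\|Jc\|$.

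Combine this with (5). With probability at least $7/8$,
$$|v\cdot c|\le\tfrac18\big(8K\|Jc\|+\|c\|\big)\le\tfrac14(c^\top Mc)^{1/2}\qquad\text{for all }c.$$
Taking $c=M^{-1}v$ gives
$$\|v\|_*\le1/4.\tag{6}$$

**Step 3: The ellipsoid is thin in most coordinates.** Let $\varsigma_j$ be the singular values of $J$. For $y\ge0$, we have $y/(1+y)\le y^{1/t}$. By (F3),
$$\sum_{i=1}^m\big(1-\|e_i\|_*^2\big)=\operatorname{tr}(I-M^{-1})=\sum_j\frac{(8K\varsigma_j)^2}{1+(8K\varsigma_j)^2}\le(8K)^{2/t}\le\sqrt m.$$
The terms on the left are nonnegative. Hence at most $2\sqrt m\le m/8$ indices satisfy $\|e_i\|_*^2\le1/2$.

Choose $i$ uniformly, and let $w$ be $v$ with its $i$th entry replaced by $1$. Forming $w$ does not require knowing $v_i$. We predict that
$$v_i=1\quad\Longleftrightarrow\quad\|w\|_*\le1/4.\tag{7}$$
Suppose that (6) holds and $\|e_i\|_*^2>1/2$. If $v_i=1$, then $w=v$ and the prediction is correct. If $v_i=0$, then $\|w\|_*\ge2^{-1/2}-1/4>1/4$, and it is again correct. For every $s$, the prediction therefore succeeds with probability at least $3/4$ over $(z,i)$.

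**Step 4: Implementing the prediction.** Hard-wire $z$, $i$, and all pairs $(s_{i'},F(s_{i'}))$ with $i'\ne i$. The only remaining input is $s_i$.

All numbers involved are dyadic rationals with $(nmK)^{O(1)}$ bits and fixed denominators. By (F1), the activations, the matrices $\Sigma_\ell$, and then $J$ and $M$ can be computed exactly in depth $O(t)$ and size $(nmK)^{O(1)}$. We have
$$\det(M-16ww^\top)=\det(M)\,\big(1-16\|w\|_*^2\big),\qquad \det M>0.$$
So the test (7) asks whether one $m\times m$ determinant is nonnegative.

Clear denominators, apply (F2), and multiply the resulting matrices in groups of $k$. An entry of a $k$-fold product is a sum of $m^{O(k)}$ products of $k$ integers. By (F1), each round has constant depth. Bit lengths remain $(nmK)^{O(1)}$, and there are $O(1+\log m/\log k)$ rounds. The prediction thus has the size and depth stated in the theorem. Let $\mathcal C$ be the finite family of circuits obtained in this way.

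**Step 5: From prediction to exact computation.** The use of solved instances as advice follows the idea of [1]. The minimax step is standard [4].

Let $\mu$ be any distribution on $\{\pm1\}^n$, and draw $s_1,\dots,s_m$ independently from $\mu$. By Step 3 and averaging, some choice of the hard-wired data gives a circuit in $\mathcal C$ that agrees with $F$ with $\mu$-probability at least $3/4$.

By the minimax theorem, some distribution on $\mathcal C$ is correct with probability at least $3/4$ on every input. Hoeffding's inequality and a union bound over the $2^n$ inputs show that the majority of some $O(n)$ circuits from $\mathcal C$ equals $F$ everywhere. Taking this majority adds one layer. ∎

### C.2 Proofs of Theorems 3 and 4

*Proof of Theorem 3(a).* Suppose that the conclusion fails for every $c>0$. Then for all large $h$, there are $K_h\ge1$ with $\log K_h=o(h^2/\log h)$ and networks with
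$$\kappa\le K_h,\qquad\|\phi-f_d\|_\infty\le d^{-3}/K_h.$$
Put $K=\lceil2^hK_h\rceil$ and write $\log K=\eta h^2/\log h$. Then $\eta\to0$ and $\eta\ge(\log h)/h$. Hence $m=2^{\lceil\sqrt\eta\,h\rceil}$ satisfies $256\le m\le2^h$ for large $h$.

Set all inputs other than $s_1,z_1,\dots,s_m,z_m$ to zero, and multiply the output by $2^h$. The new network has $\kappa\le K$. It approximates $\sum_{i\le m}z_i\,\mathrm{NAND}_h(s_i)$ with error at most
$$\frac{2^h}{d^3K_h}\le\frac1{d^2K}\le\frac{2^{-22}}{m^2K}$$
for large $h$. Theorem 2 with $k=h$ gives circuits for $\mathrm{NAND}_h$ of size $2^{O(h^2)}$ and depth
$$O(1+\sqrt\eta\,h/\log h)=o(h/\log h).$$

It remains to reduce the size. Given a height $h'$, cut $\mathrm{NAND}_{h'}$ into subtrees of height at most $h=\lceil\sqrt{h'}\rceil$, and use these circuits for the subtrees. The total size is $2^{h'}2^{O(h^2)}=2^{O(h')}$. The depth is $\lceil h'/h\rceil\cdot o(h/\log h)=o(h'/\log h')$. This contradicts W. ∎

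*Proof of Theorem 3(b).* Let $F_n$ and $\delta$ be as in A, and let $n$ be a large length at which the hardness holds. By universality, $F_n$ is a substitution instance of $\mathrm{NAND}_h$ with $h=\Theta(\log n)$. Put $d=2^{2h+1}$. Making this substitution in every block of (2), with all $z_i=1$, turns $f_d$ into $F_n$.

Suppose that a network with $\kappa\le d^{c\Lambda_d}$ approximates $f_d$ within $1/4$. The substitution multiplies $\|W_0\|_F$ by at most $\sqrt{d+1}$. We obtain a normalized network that approximates $F_n$ within $1/4$ and has integer gain $K\le n^{O(c\Lambda_n+1)}$.

Let $t=\lfloor\delta'\Lambda_n\rfloor$, for a small constant $\delta'>0$, and assume $D\ge t$ as before. Apply Lemma 1 with $\eta=1/12$, so that the error is at most $1/3$. By (3), inputs with $\|H_t(x)-H_t(x')\|\le1/(4K)$ have the same value of $F_n$.

We now cover the image of $H_t$. If $\|W\|_F\le1$, the image of the unit ball under $W$ has Gaussian width at most one. By Sudakov's inequality [12], it is covered by $\exp(C/\rho^2)$ balls of radius $\rho$. The map $\sigma$ sends each ball into a ball of the same radius. By induction, $H_t(\{\pm1\}^n)$ is covered by $\exp(Ct/\rho^2)$ balls of radius $\sqrt n\,\rho^t$.

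Take $\rho^t=1/(8K\sqrt n)$, and choose $x_0$ in the largest preimage of one of these balls. The set
$$U=\{x\in\{\pm1\}^n:\|H_t(x)-H_t(x_0)\|\le1/(4K)\}$$
has density $\pi\ge\exp\big(-Ct(8K\sqrt n)^{2/t}\big)$, and $F_n$ is constant on it. By (F1), membership in $U$ can be decided in depth $O(t)$ and size $(nK)^{O(1)}\le n^{\log n}$.

Output $F_n(x_0)$ on $U$. Outside $U$, output the value that $F_n$ takes most often there. This circuit agrees with $F_n$ on a fraction at least $\frac12+\frac\pi2$ of the inputs.

Choose $\delta'$ so that its depth is at most $\delta\Lambda_n$. We have $t(8K\sqrt n)^{2/t}\le n^{O(c/\delta')+o(1)}$. For a sufficiently small $c$, independent of $n$, this gives $\pi/2>2^{-n^\delta}$, contradicting A. ∎

*Proof of Theorem 4.* For $\varepsilon=d^{-\log d}$, we have $\log\log(1/\varepsilon)=2\log\log d=o(\Lambda_d)$. Theorem 1(b) therefore gives the upper bound. If (ii) holds, we may take $T(h)=o(h/\log h)$ in Theorem 1, which gives (i).

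If (ii) fails, then W holds. Take $K=d^{c\Lambda_d}$ in Theorem 3(a). For large $d$, we have $d^{-3}K^{-1}>d^{-\log d}$. Since $f_d$ satisfies Assumption 1, it follows that $\mathcal K_d(d^{-\log d})\ge d^{c\Lambda_d}$ for infinitely many $d$. Thus (i) fails. ∎
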